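# CONCAVE POLYNOMIALS WITH NO SMALL SEMIDEFINITE MODEL

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A concave quadratic inequality $b-a'x-|Ax|^2\ge0$ holds exactly when the matrix

$$\begin{pmatrix} I & Ax\\ (Ax)' & b-a'x\end{pmatrix}$$

is positive semidefinite. The linear and quadratic problems with which Kuhn and Tucker illustrate their theory [12, section 5] can therefore be written, with little increase in size, as semidefinite programs. Their equivalence theorem, however, covers general concave differentiable functions. One may ask whether the next class in order of difficulty, the concave polynomials of bounded degree, can also be written compactly in semidefinite form, given a free choice of auxiliary variables.

This paper shows that it cannot. For every large $n$ there is a polynomial $g(x)$ of degree 20 in $n$ variables, strongly concave on the whole space, with the following property (proved in section 6). Any one semidefinite relaxation that gives

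$$\max\{\,g(x)+p'x : 0\le x_i\le 1\,\}$$

for all vectors $p$, with error at most $n/(\log n)^{51}$, needs matrices of order at least $\exp(n^{1/250})$. If concavity is demanded only on the cube, degree 11 is enough, with error $n/(\log n)^{60}$ and with the eigenvalues of $-\nabla^2g$ between 1 and 3 there (section 7).

In the language of activity analysis, $g(x)$ is the output of an activity vector $x$, and $p$ is a vector of prices. For given prices a nearly best activity can be found in polynomial time, as it can for convex polynomial programs generally [20]. Nevertheless the technology has no short description by linear, quadratic, or semidefinite constraints, whatever intermediate commodities are introduced.

Earlier work on smooth convex sets has dealt mainly with the existence of such descriptions. Helton and Nie [9] construct small ones when the negative Hessian is a sum of squares, a condition that concavity does not imply [1]. They also prove existence under a curvature hypothesis, and their theorem 2 gives the present $g$ an exact description on the cube. Scheiderer shows that second order cones suffice for compact semialgebraic bodies with Nash smooth, positively curved boundary [18], and that some convex semialgebraic sets have no semidefinite description [17].

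Strong lower bounds on size are known for combinatorial polytopes and constraint satisfaction problems [4], [5], [10], [13], including matching [16]. The situation here is different. The graph of $g$ has no flat faces, and its distance below the tangent plane at $y$ is comparable to $|x-y|^2$, a sum of only $n$ squares.

The proof has three parts. First, Lagrange multipliers turn a small relaxation into a factorization of that distance (section 2), and slight smoothing turns the factors into approximate sums of squares of low degree (section 3). Second, random signs give a polynomial whose Hessian is small everywhere (section 4). Third, an activity $x$ and a point of tangency $y$ are coupled formally, in such a way that low degree squares have nonnegative mean, although the graph lies on average above its tangent plane (sections 5 and 6). The coupling is the main new ingredient.

The polynomial is obtained by a random choice. The degrees and exponents have not been optimized, and the case of quartics is left open.

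NOTATION. An accent $'$ denotes transposition, and $P\succeq0$ means that $P$ is symmetric and positive semidefinite. The Euclidean norm is $|x|$ and the operator norm is $\|A\|$. The $L^p$ norm is $\|\cdot\|_p$; for matrix functions it is formed from the Frobenius norm. The letter $C$ stands for absolute constants, not always the same. For a vector $u$ of signs, $u^S=\prod_{i\in S}u_i$. Vectors of signs are multiplied componentwise.

## 2. Lagrange multipliers for a semidefinite model

Let $g$ be a polynomial, concave on a cube $X$.

DEFINITION. *Let $K$ be a set of pairs $(x,r)$ that is an affine image of an affine section of the cone of positive semidefinite matrices of order $N$. Then $K$ is a* model *of $g$ on $X$, of order $N$ and error $\delta$, if it contains $(x,g(x))$ for all $x\in X$, and*

$$\sup_{K}\,(r+p'x)\le\max_X\,\{g(x)+p'x\}+\delta\quad\text{for all }p .$$

The coefficients defining $K$ are arbitrary real numbers and may depend on $g$ in any way. For a polynomial $f$, put

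$$M_f(x,y)=f(x)-f(y)-\nabla f(y)'(x-y).$$

The first lemma is the factorization theorem of [24] and [7], with a rescaling of the kind used in [4].

LEMMA 1. *If $g=-f$ has a model of order $N$ and error $\delta$, then there are measurable functions $P(x)\succeq0$, $Q(y)\succeq0$ on $X$, of order at most $N+1$, such that*

$$M_f(x,y)+\delta=\operatorname{tr}P(x)Q(y),\qquad \operatorname{tr}P\le N+1,\qquad \operatorname{tr}Q\le\max_{X\times X}M_f+\delta .$$

PROOF. By restriction to the range of a feasible matrix of greatest rank, one may assume that some feasible matrix $Z$ is positive definite. For $y\in X$ put $p=-\nabla g(y)$. The affine function $g(y)+p'y+\delta-r-p'x$ of $Z$ is nonnegative on the feasible set. By the conic duality theorem [3] it equals $\operatorname{tr}ZY+c$ there, for multipliers $Y(y)\succeq0$ and $c(y)\ge0$.

Choose $Z(x)$ lying over $(x,g(x))$, and take $P=Z\oplus1$, $Q=Y\oplus c$. The choices can be made semialgebraic, hence measurable.

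Compress all matrices to the span of the ranges of the $Q(y)$. Then some finite sum of the $Q(y)$ is definite, so $P$ is bounded. Compress again to the span of the ranges of the $P(x)$. The closed convex hull of the $P(x)$ now contains a definite matrix of greatest determinant, which a change of basis makes equal to $I$. Differentiating the determinant from $I$ toward $P(x)$ gives $\operatorname{tr}P(x)\le N+1$. Since $I$ lies in that hull, $\operatorname{tr}Q(y)\le\max M_f+\delta$.

## 3. Smoothing and sums of squares

Consider the product of an arbitrary probability space of parameters, a standard Gaussian space, and a uniform cube of signs. Any of the factors may be absent. *Degree* will mean total degree in the Gaussian and sign variables.

Write $\phi=\sum\phi_k$ for the Hermite–Walsh expansion by degree, and put $T_t\phi=\sum e^{-kt}\phi_k$. The operator $T_t$ averages over independent noise. It multiplies each sign by a random sign of mean $e^{-t}$, and replaces the Gaussian vector $z$ by $e^{-t}z+(1-e^{-2t})^{1/2}z_1$, with $z_1$ a fresh Gaussian vector. Two standard facts are needed.

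*Hypercontractivity* [15, chaps. 9–11]. For each value of the parameters, $\|T_t\phi\|_p\le\|\phi\|_2$ when $2\le p\le1+e^{2t}$. In particular $\|\phi_k\|_4\le3^{k/2}\|\phi_k\|_2$.

*Analyticity* [21, chap. III]. Like every symmetric Markov semigroup, $T_t$ is a contraction of $L^4$ for complex $t$ with $|\arg t|<\pi/4$.

The use of matrix entropy to produce squares of low degree is due to Lee, Raghavendra, and Steurer [13]. Noise operators enter the recent lower bounds [5] and [10], and analytic continuation of the noise is used in [14]. No priority is claimed for the next lemma, which is proved in the form needed here.

LEMMA 2. *Let $L\ge2$ and $1/L\le\epsilon\le1$. Let $P$ be a measurable matrix function of order $N\le e^L$, with $0\preceq P\preceq I$. Then*

$$\|T_\epsilon P-\tilde P\|_2\le e^{-3L}$$

*for some finite sum $\tilde P$ of functions $T_t(V^2)$, where $t\ge0$ and each $V$ is symmetric, belongs to $L^4$, and has degree at most $CL^{17}\epsilon^{-8}$.*

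PROOF. Put $k=\lceil16L\rceil$, $\tau=\epsilon/k^2$, and $T=T_\tau$. Call $a=E\operatorname{tr}P$ the mass of $P$, and put $H(P)=E\operatorname{tr}P\log P$. By Jensen's inequality,

$$a\log(a/N)\le H(P)\le0 .$$

Let $W=P^{1/2}$. The matrix $TP-(TW)^2$ is a conditional variance, so it lies between $0$ and $I$. Moreover,

$$E\operatorname{tr}\{TP-(TW)^2\}\le H(P)-H(TP).\tag{1}$$

To see this, let $B$ be the value of $TP$ at a random point, and $A$ the value of $P$ at its noisy copy. The left side of (1) is at most $E\operatorname{tr}(A^{1/2}-B^{1/2})^2$. Expansion in eigenbases of $A$ and $B$ reduces the inequality

$$\operatorname{tr}(A^{1/2}-B^{1/2})^2\le\operatorname{tr}(A\log A-A\log B-A+B)$$

to its elementary scalar case. Since $B$ is the conditional mean of $A$, taking expectations gives (1).

If $a\ge e^{-6L}/4$, then $H$ can fall by at most $8La$ along the sequence $P,TP,\dots,T^kP$. At one of these steps it falls by at most $a/2$. Applying (1) at that step gives

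$$T^{j}P=(TW_1)^2+P_1,\qquad 1\le j\le k,$$

where $W_1$ and $P_1$ lie between $0$ and $I$, and $P_1$ has mass at most $a/2$. Repeat with $P_1$. After at most $k$ rounds the mass is below $e^{-6L}/4$, and at most $k^2$ steps have been used. Hence

$$T_\epsilon P=\sum_{i}T_{t_i}\big((TW_i)^2\big)+P_*,\qquad\|P_*\|_2\le e^{-3L}/2,\tag{2}$$

with at most $k$ terms in the sum.

It remains to approximate $TW_i$ in $L^4$. Let $\phi$ be an entry of $W_i$, so that $|\phi|\le1$. For $|\zeta|<1$ put

$$\omega=(1-\zeta)^{1/8},\qquad\Phi(\zeta)=\sum_j(1-\omega)^j\phi_j .$$

Here $|\arg\omega|\le\pi/16$ and $|\omega|\le2^{1/8}$. If $|\omega|\ge1/2$, then $|1-\omega|\le0.52<3^{-1/2}$, and hypercontractivity gives $\|\Phi(\zeta)\|_4\le C$. If $|\omega|\le1/2$, then $1-\omega=e^{-t}$ with

$$t=\omega\int_0^1\frac{ds}{1-s\omega},\qquad|\arg t|\le\frac\pi{16}+\frac\pi6<\frac\pi4,$$

and analyticity gives the same bound.

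By Cauchy's formula, every Taylor coefficient of $\Phi$ has $L^4$ norm at most $C$. The $j$-th coefficient is real and has degree at most $j$, because $1-\omega$ vanishes at $\zeta=0$. Finally $T\phi=\Phi(\zeta_0)$, where

$$\zeta_0=1-(1-e^{-\tau})^8\le1-(\tau/2)^8 .$$

Truncation after $CL\tau^{-8}$ terms therefore gives a symmetric $V_i$ with $\|V_i-TW_i\|_4\le e^{-10L}$. Then $\|V_i^2-(TW_i)^2\|_2\le3e^{-10L}$, and substitution in (2) proves the lemma.

## 4. A random polynomial and its Hessian

From now on $m$ is large, and $\ell=\lceil\log m\rceil$. Take eleven groups of $m$ variables each. The first two groups form a vector $w$, and the other nine form a vector $u$.

A *term* $c$ is indexed by a pair $(j,k)$, with $w_j$ in the first group and $w_k$ in the second. For each of these $m^2$ terms choose, independently and uniformly, a sign $J_c$ and one variable from each of the other nine groups. Write $i\in c$ if $u_i$ is one of the nine, and $u^c$ for their product. Put

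$$q(x)=m^{-1/2}\sum_{c=(j,k)}J_c\,w_jw_k\,u^c,\qquad x=(w,u).$$

For a set $\alpha$ of terms, let $\partial\alpha$ be the set of $u$-variables occurring in an odd number of them. A $u$-variable occurring in two or more of them will be called *shared*.

LEMMA 3. *With probability tending to one, every nonempty set $\alpha$ of at most $m^{1/10}$ terms has these properties:*

(a) $|\partial\alpha|>4|\alpha|$;

(b) *for every $i$, some term of $\alpha$ has at most four $u$-variables that are shared or equal to $u_i$.*

PROOF. Let $a=|\alpha|$, and reveal the $9a$ choices in turn. Each repeats an earlier one with probability at most $a/m$. So the probability that some $\alpha$ of size $a$ has at least $9a/4$ repetitions is at most

$$\{m^2\,2^9(a/m)^{9/4}\}^a\le(2^9m^{-1/40})^a .$$

The sum over $a$ tends to zero. With fewer repetitions, shared variables account for fewer than $9a/2$ occurrences, which gives (a). If (b) failed, one would have $5a<9a/2+1$. Thus $a=1$, and in that case (b) is evident.

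The next proof splits vectors according to the size of their components, in the manner of [6].

LEMMA 4. *With probability tending to one,*

$$\|\nabla^2q(x)\|\le C\ell^{12}\rho(x)\quad\text{for all }x,\qquad\text{where}\quad\rho(x)^2=\frac1m\sum_ix_i^{18}.$$

PROOF. Choose a nonempty subset of each of the eleven groups. Let $e$ be the number of terms all of whose variables lie in these subsets, and let $\sigma$ be the sum of their signs. With probability tending to one, the following statements hold for all choices.

(i) $\sigma^2\le20me$.

(ii) Any two variables occur together in at most $C\ell$ terms.

(iii) If any three of the subsets have sizes $a_1\ge a_2\ge a_3$, then $e\le\max(6a_1a_2a_3/m,\ C\ell a_1)$.

Indeed, by Hoeffding's inequality (i) fails with probability at most $2\exp(-10m)$ for each of at most $2^{11m}$ choices. For the other two, use Chernoff's bound: a sum of independent indicators exceeds $t$ with probability at most $2^{-t}$ if $t$ is at least six times its mean. In (ii) the mean is at most 1. In (iii) the number of terms meeting the three subsets has mean $a_1a_2a_3/m$, and there are at most $C(m+1)^{3a_1}$ triples with given $a_1$.

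It follows that, for any three of the subsets,

$$\sigma^2\le C\ell^2a_1a_2a_3.\tag{3}$$

If $e\le6a_1a_2a_3/m$, this comes from (i). Otherwise $e\le C\ell a_1$ by (iii) and $e\le C\ell a_2a_3$ by (ii), while $\sigma^2\le e^2$.

Now $q$ is multilinear in the eleven groups. So $\xi'\nabla^2q(x)\xi$ is a sum of 110 values of $q$, in each of which two groups are taken from $\xi$ and nine from $x$. By binary expansion, write each of the eleven vectors as a sum of $O(\ell)$ vectors $\pm A\mathbf 1_S$ and a remainder. Here the original components have magnitude at least $A$ on $S$, and the components of the remainder are at most $m^{-3}$ times the largest original component. The remainders contribute at most

$$Cm^{-3/2}|\xi|^2\max_i|x_i|^9\le|\xi|^2\rho(x).$$

In each of the other $O(\ell^{11})$ contributions, apply (3) to the two sets $S_1,S_2$ coming from $\xi$ and to the set $S_3$ coming from $x$ that has the greatest amplitude. The contribution is at most

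$$C\ell\cdot A_1|S_1|^{1/2}\cdot A_2|S_2|^{1/2}\cdot A_3^9(|S_3|/m)^{1/2}\le C\ell\,|\xi|^2\rho(x).$$

This proves lemma 4.

Fix terms and signs for which lemmas 3 and 4 hold. Define

$$R(x)=|x|^2+\frac1m\sum_{i,j}(x_i^2+x_j^2)^{10}.$$

The summand with indices $i,j$ has second derivative at least $20x_j^{18}\xi_i^2$ in the direction $\xi$. Thus $\nabla^2R\succeq(2+20\rho^2)I$. By lemma 4,

$$\nabla^2(R+\lambda q)\succeq I\quad\text{everywhere, for }0\le\lambda\le\ell^{-13}.\tag{4}$$

On the cube $X=[-\ell,\ell]^{11m}$ this Hessian has norm at most $C\ell^{18}$.

## 5. A formal coupling

Put

$$\theta=\ell^{-34},\qquad\epsilon=\theta^2,\qquad\beta=\theta m^{-1/2},\qquad D=m^{1/11},\qquad L=m^{1/200}.$$

Three ingredients will be combined: formal solutions of parity equations, a tilted distribution of signs, and a way of hiding the tilt by changing a few variables.

The first is the construction of Grigoriev [8] and Schoenebeck [19]. For any signs $\sigma=(\sigma_c)$, define a linear functional $E_\sigma$ on functions of $u\in\{\pm1\}^{9m}$ by

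$$E_\sigma u^S=\begin{cases}\sigma^\alpha&\text{if }S=\partial\alpha\text{ with }|\alpha|\le D,\\0&\text{otherwise.}\end{cases}$$

By lemma 3(a), the set $\alpha$ is unique. One has $E_\sigma1=1$ and $E_\sigma u^c=\sigma_c$, whether or not the equations $u^c=\sigma_c$ have a solution.

LEMMA 5. *The sets $S$ of size at most $D$ can be divided into classes and assigned sets of terms $\alpha_S$, distinct within each class, so that $|\alpha_S|\le|S|$ and*

$$E_\sigma\Big(\sum_{|S|\le D}a_Su^S\Big)^2=\sum_{\text{classes }\mathcal C}\Big(\sum_{S\in\mathcal C}a_S\,\sigma^{\alpha_S}\Big)^2\tag{5}$$

*for all $\sigma$ and all real $a_S$.*

PROOF. Call $S_1,S_2$ equivalent if $S_1\triangle S_2=\partial\alpha$ with $|\alpha|\le D$. Lemma 3(a) then gives $|\alpha|\le(|S_1|+|S_2|)/4\le D/2$, so the relation is transitive. In each class choose a set $S_0$ of least size, and let $\alpha_S$ be the set of terms that relates $S$ to $S_0$. Then $\alpha_{S_1}\triangle\alpha_{S_2}$ relates $S_1$ to $S_2$, and (5) follows on expanding the squares.

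The second ingredient is an instance of quiet planting [11]. For $s=(s_c)$, let $G=G(s)$ be the symmetric matrix of order $2m$ defined by

$$\tfrac12w'Gw=\sum_{c=(j,k)}s_cw_jw_k .$$

Let $\nu$ be the distribution of a standard Gaussian $2m$-vector together with independent uniform signs $s$. Let $\mu$ be the distribution of $(w,s)$ whose density with respect to $\nu$ is

$$Z^{-1}\exp(\tfrac12\beta\,w'Gw)\quad\text{if all }|w_j|\le\ell,$$

and zero otherwise, $Z$ being the normalizing constant. Under $\mu$, given $w$, the $s_c$ are independent with means

$$\tau_c=\tanh(\beta w_jw_k).$$

Call $s$ *regular* if $\|G\|\le C_0m^{1/2}$. An $m$ by $m$ matrix with independent centered entries bounded by 2 has norm at most $Cm^{1/2}$, except with probability $e^{-m}$ [23, theorem 4.4.5]. The matrix $(\tau_c)$ has norm at most $\beta m\ell^2\le m^{1/2}$. So $C_0$ can be fixed in such a way that $s$ is irregular with probability at most $e^{-m}$, under either $\mu$ or $\nu$.

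The tilt can be absorbed by a small change of $w$. Let $A(G)$ be the Taylor polynomial of degree $\ell$ of $(I-\beta G)^{1/2}$, and put

$$z=A(G)\,w .$$

For all $s$ one has $|z|\le m^{\ell+1}$. For regular $s$ one has $\|\beta G\|\le C_0\theta$, and therefore

$$\|A-(I-\beta G)^{1/2}\|\le m^{-3},\qquad|z-w|\le C\theta\ell\,m^{1/2}.\tag{6}$$

LEMMA 6. *Under $\mu$, the part of the distribution of $(z,s)$ on which $s$ is regular has a density $\Delta$ with respect to $\nu$ such that $\|\Delta\|_{1+1/\epsilon}\le C$.*

PROOF. Put $\Gamma(s)=-\frac12\log\det(I-\beta G)$. For regular $s$, (6) gives

$$|z|^2=w'(I-\beta G)w+o(1),\qquad\det A=e^{-\Gamma+o(1)} .$$

Changing variables from $w$ to $z$, one finds $\Delta\le Ce^\Gamma/Z$.

On the convex set of real vectors $s$ with $\|G\|\le C_0m^{1/2}$, the function $\Gamma$ is convex. Its partial derivatives are entries of $\beta(I-\beta G)^{-1}$, so its gradient has length at most $3\theta$. Extend $\Gamma$ to all $s$ as the supremum of its tangent planes.

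Talagrand's inequality [22] says that a convex function of uniform signs, with Lipschitz constant $b$, differs from its median by more than $bt$ with probability at most $4\exp(-t^2/16)$. If $\Gamma_0$ is a median of $\Gamma$, integration gives

$$\|e^{\Gamma-\Gamma_0}\|_r\le C\exp(Cr\theta^2)\qquad(r\ge1).$$

This is bounded for $r=1+1/\epsilon$.

Finally, for regular $s$, a Gaussian vector with covariance $(I-\beta G)^{-1}$ has all its components in $[-\ell,\ell]$ with probability at least $1/2$. The regular $s$ with $\Gamma\ge\Gamma_0$ thus contribute at least $e^{\Gamma_0}/5$ to $Z$. This proves lemma 6.

For the third ingredient, let $h$ be a vector of $9m$ independent signs, each equal to $-1$ with probability $\epsilon$. There is a function $\kappa$ of nine such signs, with $|\kappa|\le C\epsilon^{-9}$, for which

$$E(\kappa\mid\text{any four signs})=1,\qquad E(\kappa\,h_1\cdots h_9\mid\text{any four signs})=0.\tag{7}$$

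To construct it, let $d$ be the number of negative signs among the nine. Lagrange interpolation at $0,2,4,6,8$ and at $1,3,5,7,9$ gives numbers $b_0,\dots,b_9$, bounded by $C$, such that

$$\sum_{j\text{ even}}b_jF(j)=\sum_{j\text{ odd}}b_jF(j)=\tfrac12EF(d)$$

for every polynomial $F$ of degree at most four. Put $\kappa=b_j/\Pr(d=j)$ when $d=j$. A function of four signs, averaged over permutations of the nine, is such a polynomial in $d$. This gives (7). Write $\kappa_c$ for $\kappa$ applied to the signs $h_i$, $i\in c$.

Now define a joint distribution $\pi$ of $(w,h,s)$. Draw $w$ from its marginal under $\mu$, and draw $h$ independently. Then draw the $s_c$ independently, with means $\tau_c\kappa_c$. This is legitimate because

$$|\tau_c\kappa_c|\le Cm^{-1/2}\ell^2\epsilon^{-9}<1 .$$

For comparison, extend $\mu$ by letting $h$ be independent of $(w,s)$. The next proof removes one term at a time, as in [2].

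LEMMA 7. (a) *If $F(w,h,s)$ is affine in $h$ and has degree at most $m^{1/10}$ in $s$, then it has the same conditional mean, given $w$, under $\pi$ as under $\mu$.*

(b) *If $0<|\alpha|\le m^{1/10}$, then $\prod_{c\in\alpha}s_ch^c$ has conditional mean zero, given $w$, under $\pi$.*

PROOF. Given $w$, the mean of $h_is^\alpha$ under $\pi$ is $\tau^\alpha E(h_i\prod_{c\in\alpha}\kappa_c)$. Choose a term as in lemma 3(b), and average over those of its signs that occur nowhere else in this product. By (7) its factor $\kappa_c$ becomes 1. Repetition leaves $\tau^\alpha Eh_i$, which is the mean under $\mu$. The same argument applies without $h_i$, and (a) follows.

In (b) the mean is $\tau^\alpha E\prod_{c\in\alpha}\kappa_ch^c$, and the first averaging gives zero.

The formal coupling joins the two points

$$x=(w,u),\qquad y=(z,uh).$$

For a function $F(x,y)$, define

$$\tilde EF=E_\pi E_\sigma\,F\big((w,u),(z,uh)\big),\qquad\text{where }\sigma_c=J_cs_ch^c .$$

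Thus $J_cu^c$ is treated as $s_ch^c$, while $J_c(uh)^c$ is treated as $s_c$. By (5), $\tilde EF^2\ge0$ whenever $F$ has degree at most $D$ in $u$ after the substitution.

Let $\Omega_1$ be the space of points $(w,u)$ in which $w$ is a parameter with its distribution under $\pi$, and $u$ is uniform and independent of $w$. Let $\Omega_2$ be the space of points $(z,v)$ in which $z$ is standard Gaussian and $v$ is an independent uniform vector of signs. Both spaces are of the kind considered in section 3.

LEMMA 8. *If $\phi\in L^2(\Omega_1)$ and $\psi\in L^2(\Omega_2)$ have degree at most $D$, then*

$$\big|\tilde E\{T_\epsilon\phi(x)\,T_\epsilon\psi(y)\}\big|\le C\|\phi\|_2\|\psi\|_2 .$$

PROOF. The Cauchy–Schwarz inequality holds for $\tilde E$ in this degree, so it is enough to bound the means of the two squares. By lemma 7(b), $E_\pi E_\sigma$ annihilates every nonconstant monomial in $u$, even when multiplied by a function of $w$. Hence $\tilde E(T_\epsilon\phi)^2=\|T_\epsilon\phi\|_2^2\le\|\phi\|_2^2$.

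Write $\psi=\sum a_{\gamma,S}H_\gamma(z)v^S$, where the $H_\gamma$ are the orthonormal Hermite polynomials. Replacing $u$ by $uh$ changes the signs $\sigma_c$ into $J_cs_c$. So (5) gives

$$\tilde E(T_\epsilon\psi)^2=E_\pi\sum_{\mathcal C}\psi_{\mathcal C}(z,s)^2,$$

where

$$\psi_{\mathcal C}(z,s)=\sum_{\gamma}\sum_{S\in\mathcal C}e^{-\epsilon(|\gamma|+|S|)}\,a_{\gamma,S}\,J^{\alpha_S}H_\gamma(z)\,s^{\alpha_S}.$$

For fixed $w$, each square has degree at most $2D(\ell+1)\le m^{1/10}$ in $s$. By lemma 7(a), $\pi$ may be replaced by $\mu$.

Under $\nu$ the summands of $\psi_{\mathcal C}$ are orthogonal. Since $|\alpha_S|\le|S|$, hypercontractivity gives

$$\|\psi_{\mathcal C}\|_{2+2\epsilon}^2\le\sum_\gamma\sum_{S\in\mathcal C}a_{\gamma,S}^2 .$$

By Hölder's inequality and lemma 6, the regular $s$ contribute at most $C\|\psi\|_2^2$.

For irregular $s$, use $|z|\le m^{\ell+1}$ and the fact that there are $m^{O(D)}$ coefficients. Their contribution is at most $\exp(CD\ell^2-m)\|\psi\|_2^2$. This proves lemma 8.

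Let $\Pi$ denote projection onto degree at most $D$. On finite sums of products $\phi(x)\psi(y)$ of square integrable functions, define a linear functional by

$$\Lambda(\phi\psi)=\tilde E\{\Pi T_{2\epsilon}\phi(x)\;\Pi T_{2\epsilon}\psi(y)\}.$$

Then $\Lambda(1)=1$, and lemma 8 gives

$$|\Lambda(\phi\psi)|\le C\|\phi\|_2\|\psi\|_2.\tag{8}$$

THEOREM 1. *Let $P$ and $Q$ be measurable matrix functions on $\Omega_1$ and $\Omega_2$, of the same order $N\le e^L$, both lying between $0$ and $I$. Then*

$$\Lambda\{\operatorname{tr}P(x)Q(y)\}\ge-Ce^{-2L}.$$

PROOF. Take $\tilde P$ and $\tilde Q$ from lemma 2. The matrices $V$ occurring in them have degree at most $CL^{17}\epsilon^{-8}\le D/2$. Apply lemma 8 to each entry and sum. Since $\|P\|_2$ and $\|Q\|_2$ are at most $e^{L/2}$,

$$\big|\Lambda(\operatorname{tr}PQ)-\tilde E\operatorname{tr}(T_\epsilon\tilde P\;T_\epsilon\tilde Q)\big|\le Ce^{L/2}e^{-3L}.$$

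Each $T_t(V^2)$ is an average of squares of symmetric matrices of degree at most $D/2$. For two such matrices, $\operatorname{tr}V_1(x)^2V_2(y)^2$ is the sum of the squares of the entries of $V_1(x)V_2(y)$. Therefore $\tilde E\operatorname{tr}(T_\epsilon\tilde P\;T_\epsilon\tilde Q)\ge0$, and theorem 1 follows.

## 6. The lower bound

It will now be seen that the formal coupling violates the tangent inequality.

LEMMA 9. *For large $m$,*

$$\Lambda(M_q)\le-\frac{\theta m}{50},\qquad\Lambda(|x-y|^2)\le C\theta^2\ell^2m,\qquad\Lambda(M_R)\le C\theta^2\ell^{20}m .$$

PROOF. These functions have bounded degree, so $\Pi$ has no effect. Realize $T_{2\epsilon}$ by noise. The two points become

$$x=(w,uh_{(1)}),\qquad y=(\hat z,uhh_{(2)}),\qquad\hat z=e^{-2\epsilon}z+(1-e^{-4\epsilon})^{1/2}z_1,$$

where $h_{(1)},h_{(2)}$ consist of independent signs of mean $e^{-2\epsilon}$. Put $\eta=hh_{(1)}h_{(2)}$.

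The part $q(x)$ of $M_q$ contributes zero, by lemma 7(b). Under $E_\sigma$, the tangent part $q(y)+\nabla q(y)'(x-y)$ becomes

$$m^{-1/2}\sum_{c=(j,k)}s_c\,h_{(2)}^c\Big\{w_jw_k-(w_j-\hat z_j)(w_k-\hat z_k)+\hat z_j\hat z_k\sum_{i\in c}(\eta_i-1)\Big\}.\tag{9}$$

Since $R$ is even in each variable, $M_R(x,y)$ equals $M_R((w,\eta),(\hat z,\mathbf 1))$. Similarly $|x-y|^2=|w-\hat z|^2+2\sum(1-\eta_i)$.

All three expressions are affine in $h$ and have degree $O(\ell)$ in $s$. By lemma 7(a), their means may be computed under $\mu$. Irregular $s$ then contribute at most $\exp(C\ell^2-m)$, and will be ignored.

By (6),

$$E\big(|w-\hat z|^2+|\eta-\mathbf 1|^2\big)\le C\theta^2\ell^2m,$$

which is the second assertion.

By lemma 6, all components of $\hat z$ lie in $[-2\ell,2\ell]$ outside an event whose probability falls faster than any power of $m$. That event contributes $o(1)$, since for regular $s$ the second moment of $M_R$ is bounded by a power of $m$. Off that event, $\|\nabla^2R\|\le C\ell^{18}$ on the segment joining the two points. This gives the third assertion.

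For the first, put $B(a)=\frac12m^{-1/2}a'Ga$, so that $|B(a)|\le C|a|^2$ for regular $s$. Under $\mu$, the noise signs and $h$ are independent of $(w,s)$. The mean of $h_{(2)}^c\sum_{i\in c}(\eta_i-1)$ is $O(\epsilon)$ and is the same for all $c$. So the mean of (9) is

$$e^{-18\epsilon}E\{B(w)-B(w-\hat z)\}+O(\epsilon)\,EB(\hat z)=e^{-18\epsilon}EB(w)+O(\theta^2\ell^2m).$$

Because $|\beta w_jw_k|\le1$,

$$E\{B(w)\mid w\}=m^{-1/2}\sum_{(j,k)}w_jw_k\tanh(\beta w_jw_k)\ge\frac\theta{2m}\sum_jw_j^2\sum_kw_k^2 ,$$

where $j$ runs over the first group and $k$ over the second. By lemma 6 and (6), each of the last two sums is at least $m/4$ with probability tending to one. Hence $EB(w)\ge\theta m/40$. As (9) enters $M_q$ with a minus sign, and $\theta\ell^2\to0$, the first assertion follows.

THEOREM 2 (Lower bound theorem). *For every sufficiently large $n$ there is a polynomial $g$ of degree 20 in $n$ variables, with $O(n^2)$ monomials and rational coefficients of $O(\log n)$ digits, such that:*

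(a) *$-\nabla^2g\succeq I$ on the whole space, and $-\nabla^2g\preceq(\log n)^{19}I$ on $[0,1]^n$;*

(b) *every model of $g$ on $[0,1]^n$ with error at most $n/(\log n)^{51}$ has order at least $\exp(n^{1/250})$.*

PROOF. Let $m=\lfloor n/11\rfloor$. Choose $\lambda$ between $\frac12\ell^{-13}$ and $\ell^{-13}$ so that $m^{1/2}/\lambda$ is an integer, and put $f=R+\lambda q$. By (4), $\nabla^2f\succeq I$ everywhere. For $\delta=m\ell^{-48}$, lemma 9 gives

$$\Lambda(M_f+\delta)\le-\frac{m\ell^{-47}}{100}+Cm\ell^{-48}\le-1.\tag{10}$$

Suppose that $-f$ had a model on $X=[-\ell,\ell]^{11m}$ with error $\delta$ and order at most $e^L-1$. Take $P$ and $Q$ from lemma 1, and put $Q=0$ outside $X$. The space $\Omega_1$ lies inside $X$. Since $M_f+\delta\le m^2$ on $X\times X$, theorem 1 applies to $e^{-L}P$ and $m^{-2}Q$. It gives

$$\Lambda\{(M_f+\delta)\,\mathbf 1_X(y)\}\ge-Cm^2e^{-L}=-o(1).$$

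The function $M_f+\delta$ is a sum of $O(m)$ products $\phi(x)\psi(y)$, with $\|\phi\|_2$ and $\|\psi\|_4$ bounded by a power of $m$. In $\Omega_2$, the probability that $y\notin X$ falls faster than any power of $m$. By (8), removing the factor $\mathbf 1_X(y)$ therefore changes the value of $\Lambda$ by $o(1)$. This contradicts (10).

Now put

$$g(x)=-\frac1{4\ell^2}\,f\big(\ell(2x-\mathbf 1)\big).$$

The Hessian of $g$ is that of $-f$ at the corresponding point, so (a) follows from section 4. A model of $g$ with the error allowed in (b) gives a model of $-f$ of the same order with error $4\ell^2n/(\log n)^{51}\le\delta$. Its order thus exceeds $e^L-1\ge\exp(n^{1/250})$.

If $n>11m$, subtract from $g$ the squares of the remaining variables. A model of the enlarged polynomial projects onto a model of the original one, with the same order and error. This completes the proof.

## 7. Other types of functions and constraints

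Two variations are recorded below.

Case 1: *concavity on the cube only.*

The part of $R$ of degree 20 was introduced to secure convexity on the whole space. Without it, the objective becomes a small perturbation of a spherical quadratic.

THEOREM 3. *For every sufficiently large $n$ there is a polynomial $g$ of degree 11 in $n$ variables, with $I\preceq-\nabla^2g\preceq3I$ on $[0,1]^n$, such that every model of $g$ on that cube with error at most $n/(\log n)^{60}$ has order at least $\exp(n^{1/250})$.*

PROOF. Take $f=|x|^2+\ell^{-22}q$. On $X$ one has $\rho\le C\ell^9$, so lemma 4 gives $\|\nabla^2f-2I\|\le C/\ell$. For $\delta=m\ell^{-57}$, lemma 9 gives

$$\Lambda(M_f+\delta)\le-\frac{m\ell^{-56}}{50}+Cm\ell^{-57}\le-1 .$$

The proof of theorem 2 now applies from (10) onward, since $4\ell^2n/(\log n)^{60}\le\delta$.

Case 2: *linear and quadratic constraints.*

Suppose that the set $K$ of section 2 is an affine image of the solution set of $a$ linear or concave quadratic inequalities in $b$ variables. Each inequality is expressed, as in section 1, by a matrix of order at most $b+1$, and each variable is a difference of two nonnegative ones. So $K$ is a model of order at most $a(b+1)+2b\le(a+b)^2$.

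For the polynomials and errors of theorems 2 and 3, it follows that

$$a+b\ge\exp(\tfrac12n^{1/250}).$$

Thus no single constraint system of polynomial size, of the quadratic kind considered by Kuhn and Tucker, can replace these concave programs for all price vectors.
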